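# Proximal-Gradient Stochastic Variational Inference Beats the Mean-Field Optimum under Non-Decreasing Step-Sizes

Claude

*Autonomous unpublished manuscript*

**Abstract**

With a constant step-size and a fixed number of Monte Carlo samples, stochastic variational inference stalls at a noise floor above the optimum. We show that this floor changes sign if one returns the samples instead of the iterate. We run the proximal-gradient method of Khan et al. unchanged and retain, for each latent variable, one of the samples it has already drawn. For pairwise models with a strongly concave lower bound, we compute both noise terms, with error bounds whose constants do not depend on the dimension. For small constant steps, the iterate is worse than the best mean-field approximation, while the law of the retained sample is strictly better. For arbitrary models, we show that a finite-memory version has an exact descent property under every non-decreasing step-size sequence. In the limit it beats the *global* mean-field optimum, unless that optimum is already exact. This second result needs no convexity, smoothness or variance bound.

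## 1 Introduction

Stochastic variational inference [2] is usually justified with decreasing step-sizes, which are slow and hard to tune. Khan et al. [1] introduced proximal-gradient stochastic variational inference (PG-SVI) and argued that the step-size need not decrease. Their bound, which builds on [3], contains a term proportional to $\sigma^2/M$, where $\sigma^2$ is the gradient variance and $M$ is the batch size. This term does not shrink as the algorithm runs.

Later work also treats the noise as a cost. Rates for stochastic natural gradients are known for conjugate [4] and non-conjugate [5] models. With fixed steps and batches, the guarantees reach only a neighbourhood of the optimum [6], unless the noise vanishes there [7]. Analyses of Monte Carlo and particle mean-field methods likewise bound how far sampling moves the algorithm from the optimum [8, 9, 10]. In all these results, the optimum of the variational family is the best possible outcome.

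In this paper, we show that the Monte Carlo noise can take the algorithm past that optimum. A sample of one variable perturbs the parameters of its neighbours, so their later samples become correlated with it. These are correlations that the mean-field family omits. We prove that a simple output rule keeps them at a negligible cost in entropy. The noise term then enters the bound with a *negative* sign.

Using noise for inference is not a new idea. Constant-step SGD has been read as an approximate sampler [11]. Domke [12] and Lange et al. [13] design random dynamics on variational parameters that interpolate between optimization and sampling. Replicating variables makes a Gibbs sampler behave like an optimizer [14, 15]. To our knowledge, no earlier result shows that the gradient noise of an unmodified variational optimizer improves on the global optimum of its own objective.

**Background and notation:** Let $p$ be the posterior of $z=(z_1,\dots,z_D)$, where each block $z_i$ takes values in a Polish space. For any distribution $\pi$ we write
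$$\mathcal E(\pi):=\mathrm{KL}(\pi\|p),\qquad \mathcal E^*:=\min_{q=q_1\otimes\cdots\otimes q_D}\mathcal E(q).$$
The error $\mathcal E(\pi)$ is the log marginal likelihood minus the evidence lower bound of $\pi$. Thus $\mathcal E(\pi)<\mathcal E^*$ means that $\pi$ has a larger lower bound than every factorized distribution.

## 2 PG-SVI with Retained Samples

**Structure of the lower bound:** We first consider pairwise models
$$p(dz)\propto \exp\big(\tfrac12T(z)^\top JT(z)\big)\prod_i\mu_i(dz_i).\tag{1}$$
The probability measures $\mu_i$ absorb the single-variable terms, and $T(z)$ stacks statistics $T_i(z_i)\in\mathbb R^r$. The matrix $J$ is symmetric with zero diagonal blocks.

The variational family is $q(dz|\lambda)=\prod_ie^{\lambda_i^\top T_i-A_i(\lambda_i)}\mu_i(dz_i)$. Put $A=\sum_iA_i$. In the mean parameter $m=\nabla A(\lambda)$, the negative lower bound is $f+h$ up to a constant. Here $f(m)=-\frac12m^\top Jm$ is non-convex, and $h=A^*$ is the convex conjugate of $A$.

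**Geometry:** We make the following assumptions, with $L\ge1$ and $0<\gamma\le1$.

- **B1.** $A$ is finite and $\nabla^2A\preceq I$ everywhere.
- **B2.** $\|J\|\le L$ in operator norm.
- **B3.** $J\preceq(1-\gamma)I$.

B1 gives the divergence condition of [1] with $\alpha=1$, and B2 is its Lipschitz condition. B3 makes the lower bound strongly concave.

**Stochastic approximation:** At iteration $k$ we draw $z_k^1,\dots,z_k^M$ independently from $q(\cdot|\lambda_k)$ and average their statistics to get $\bar T_k$. The estimate $-J\bar T_k$ of $\nabla f$ is unbiased. Its variance is at most $\sigma^2/M$, where $\sigma^2:=\|J\|_F^2$.

**The algorithm:** With the KL divergence and step-size $\beta$, the PG-SVI update of [1] is
$$\lambda_{k+1}=(1-\rho)\lambda_k+\rho J\bar T_k,\qquad \rho:=\frac{\beta}{1+\beta}.\tag{2}$$
We add only an output rule, which has no effect on (2).

> Start from an independent draw $\hat z\sim q(\cdot|\lambda_0)$. At iteration $k$, independently for each $i$, overwrite $\hat z_i$ by $z^1_{k,i}$ with probability $\rho$.

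Let $\pi_k$ be the law of $\hat z$ after $k$ iterations, taken over all the randomness of the run.

**Convergence:** Let $q^*=q(\cdot|\lambda^*)$ be the mean-field optimum, and put $V=\nabla^2A(\lambda^*)$. Let $x_l\in[-L,1-\gamma]$ be the eigenvalues of $\tilde J:=V^{1/2}JV^{1/2}$. With $b_l:=1-\rho+\rho x_l$, define
$$\Gamma_+:=\frac12\sum_l\frac{x_l^2}{1+b_l},\qquad \Gamma_-:=\frac12\sum_l\frac{x_l^2}{1-x_l}\cdot\frac{1-\rho+b_l}{(2-\rho)(1+b_l)}.$$
For $\beta\le1/L$ we have $0\le b_l\le1$ and $\rho\le\frac12$. Hence
$$\Gamma_+\ge\frac14\|\tilde J\|_F^2,\qquad \Gamma_-\ge\frac16\sum_l\frac{x_l^2}{1-x_l}\ge\frac{\|\tilde J\|_F^2}{12L}.\tag{3}$$
The quantity $\|\tilde J\|_F^2$ is the variance of the one-sample gradient at the optimum, measured in the Fisher metric. It vanishes only if $p$ factorizes.

**Theorem 1. (The two noise floors of PG-SVI)** *Assume B1–B3. Let $0<\beta\le1/L$, let $M\ge1$, and put $\varepsilon=\rho/M$. For every $\lambda_0$ and $k$,*
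$$\Big|\,\mathbb E\,\mathcal E\big(q(\cdot|\lambda_k)\big)-\big(\mathcal E^*+\varepsilon\Gamma_+\big)\Big|\le K\eta_k,\qquad \Big|\,\mathcal E(\pi_k)-\big(\mathcal E^*-\varepsilon\Gamma_-\big)\Big|\le K\eta_k,$$
*where*
$$\eta_k:=\varepsilon^{3/2}\sigma^2+(1-\gamma\rho/2)^k\Delta,\qquad \Delta:=|\lambda_0-\lambda^*|^2+\varepsilon\sigma^2 .$$
*Here $K=C_r(L/\gamma)^c$, where $c$ is an absolute constant and $C_r$ depends only on $r$.*

For $J\ne0$, let $\omega:=\|\tilde J\|_F^2/\sigma^2$. If $V\succeq vI$, then $\omega\ge v^2$.

**Corollary 1. (A negative noise floor under a constant step-size)** *If in addition $\rho/M\le(\omega/(24LK))^2$, then*
$$\mathcal E(\pi_k)\le\mathcal E^*-\frac{\omega\rho}{24L}\cdot\frac{\sigma^2}{M}+K\Delta\Big(1-\frac{\gamma\rho}2\Big)^k,\qquad \limsup_{k\to\infty}\mathcal E(\pi_k)\le\Big(1-\frac{\omega\gamma\rho}{6LM}\Big)\mathcal E^*.$$

The first half of Theorem 1 shows that the usual floor is real for the iterate. The second half shows that the same run contains a better answer than $q^*$. One sample per iteration suffices. The rate, the admissible step-size and the fraction of $\mathcal E^*$ removed are all free of explicit dependence on $D$.

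As $\rho\to0$, we have $\Gamma_-\to\frac14\operatorname{tr}\big(J(I-VJ)^{-1}V\big)$. The matrix $(I-VJ)^{-1}V$ is the linear-response covariance of [17]. The algorithm picks up a fraction of these correlations without computing them.

**The parameter $\gamma$:** B1 holds for Bernoulli variables with $T_i=\pm1$ and for multinomial variables with one-hot statistics. For these, B3 is a condition on the couplings.

For latent Gaussian models with log-concave likelihoods, including Gaussian process classification, B1–B3 always hold. Rescale so that the prior precision $\Lambda\succ0$ has unit diagonal. Take $T_i=z_i$, $J=I-\Lambda$ and $\mu_i\propto e^{-z_i^2/2}p(y_i|z_i)$. The Brascamp–Lieb inequality gives B1, and $\gamma$ is the smallest eigenvalue of $\Lambda$.

## 3 Arbitrary Models and Non-Decreasing Step-Sizes

Update (2) forgets old samples geometrically. If they are instead discarded from a finite pool, the improvement holds for every model. In this section we assume only that $p$ has a positive density with respect to a product of $\sigma$-finite measures.

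**The finite-memory algorithm:** For each block $i$, store $S$ samples $X_i^1,\dots,X_i^S$, with empirical distribution $\hat q_i$. Initially they are independent draws from a factorized $q_0$ with $\mathcal E(q_0)<\infty$.

At each iteration, pick a block $i$ and $M$ of its stored samples uniformly at random. Replace them by independent draws from the mean-field update
$$q_i(z_i)\propto\exp\big(\mathbb E_{\otimes_{j\ne i}\hat q_j}\log p(z_i,z_{-i})\big).\tag{4}$$
The step-size is the replaced fraction $\rho=M/S$. A non-decreasing sequence $\rho_k=M/S_k$ corresponds to pool sizes $S_0\ge S_1\ge\dots\ge M$. When the pool shrinks, we drop the last samples of each block. The output takes one uniformly chosen stored sample from each block, independently. We again call its law $\pi_k$.

**Existing methods as special cases:** For model (1), let $\hat m$ be the pool mean of $T$. Then (4) is the $i$th factor of $q(\cdot|\lambda)$ with $\lambda=J\hat m$, and an iteration reads
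$$\lambda\leftarrow\Big(1-\frac\rho D\Big)\lambda+\frac\rho D\Big[\lambda+\frac DM J_{\cdot i}\sum\big(T_i(\text{new})-T_i(\text{old})\big)\Big].$$
The bracket has conditional mean $J\nabla A(\lambda)$. So this is PG-SVI with a gradient that samples both a block and its values, using the SAGA control variate [18]. For any model, $\rho=1$ gives a random-scan form of Monte Carlo coordinate ascent [8], and $S=1$ gives the Gibbs sampler.

**Theorem 2. (Convergence under non-decreasing step-sizes)** *Take any such step-size sequence, and let $S=\lim_kS_k$. There are numbers $\Phi_k$, and a number $\mathcal E_S\ge0$ depending only on $p$ and $S$, with the following properties.*

1. *For all $k$, $\ \mathcal E(\pi_k)\le\Phi_k\le\Phi_{k-1}\le\dots\le\Phi_0=\mathcal E(q_0)$.*
2. *$\Phi_k\to\mathcal E_S$ and $\mathcal E_S\le\mathcal E^*$. The inequality is strict unless $p$ factorizes.*
3. *Suppose that the blocks are Euclidean, that $sI\preceq-\nabla^2\log p\preceq\kappa sI$ for some $s>0$, and that $\rho$ is constant. Then*
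$$\mathcal E(\pi_k)\le\mathcal E_S+\Big(1-\frac{\rho}{\kappa D}\Big)^k\mathcal E(q_0).$$
4. *Suppose that $p$ has the form (1) and satisfies B1 and B2. For every stationary point $\lambda^*=J\nabla A(\lambda^*)$, with $\tilde J$ defined at that point,*
$$\mathcal E_S\le\mathcal E\big(q(\cdot|\lambda^*)\big)-\frac{\|\tilde J\|_F^2-C_r\sigma^2/\sqrt S}{8(2+L)S}.$$

Part 1 is a descent property with no noise term. In its proof, increasing the step-size can only decrease $\Phi_k$, so non-decreasing sequences are the natural hypothesis. Since $1/S=\rho/M$, part 4 shows that the gain of Corollary 1 keeps its order without concavity.

**Scope:** The guarantees concern the law of the output, which can be sampled but has no closed-form density. They compare it with factorized families. They do not cover the full-covariance Gaussians in the experiments of [1], or noise from subsampling data in (2). Part 2 gives no rate in general. Finally, we do not claim an advantage over Markov chain Monte Carlo: the results explain what the noise in a stochastic variational optimizer does.

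## References

[1] M. E. Khan, R. Babanezhad, W. Lin, M. Schmidt, and M. Sugiyama. Convergence of proximal-gradient stochastic variational inference under non-decreasing step-size sequence. 2015.

[2] M. Hoffman, D. Blei, C. Wang, and J. Paisley. Stochastic variational inference. *JMLR*, 2013.

[3] S. Ghadimi, G. Lan, and H. Zhang. Mini-batch stochastic approximation methods for nonconvex stochastic composite optimization. *Mathematical Programming*, 2016.

[4] K. Wu and J. Gardner. Understanding stochastic natural gradient variational inference. arXiv:2406.01870.

[5] F. Sun, I. Fatkhullin, and N. He. Natural gradient VI: Guarantees for non-conjugate models. arXiv:2510.19163.

[6] T. Guilmeau, H. Hendrikx, and F. Forbes. Convergence of projected stochastic natural gradient variational inference for various step size and sample or batch size schedules. arXiv:2604.00683.

[7] K. Kim, Y. Ma, and J. Gardner. Linear convergence of black-box variational inference: Should we stick the landing? *AISTATS*, 2024.

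[8] L. Ye, A. Beskos, M. De Iorio, and J. Hao. Monte Carlo co-ordinate ascent variational inference. arXiv:1905.03760.

[9] Q. Du, K. Wang, E. Zhang, and C. Zhong. A particle algorithm for mean-field variational inference. Preprint, 2024.

[10] V. Nguyen and T. Vu. Stability of finite-batch particle mean-field variational inference beyond strong convexity. arXiv:2608.11486.

[11] S. Mandt, M. Hoffman, and D. Blei. Stochastic gradient descent as approximate Bayesian inference. *JMLR*, 2017.

[12] J. Domke. A divergence bound for hybrids of MCMC and variational inference and an application to Langevin dynamics and SGVI. *ICML*, 2017.

[13] R. Lange, A. Benjamin, R. Haefner, and X. Pitkow. Interpolating between sampling and variational inference with infinite stochastic mixtures. *UAI*, 2022.

[14] A. Doucet, S. Godsill, and C. Robert. Marginal maximum a posteriori estimation using Markov chain Monte Carlo. *Statistics and Computing*, 2002.

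[15] H. Zhao, B. Jiang, J. Canny, and B. Jaros. SAME but different: Fast and high quality Gibbs parameter estimation. *KDD*, 2015.

[16] A. Dieuleveut, A. Durmus, and F. Bach. Bridging the gap between constant step size stochastic gradient descent and Markov chains. *Annals of Statistics*, 2020.

[17] R. Giordano, T. Broderick, and M. Jordan. Linear response methods for accurate covariance estimates from mean field variational Bayes. *NIPS*, 2015.

[18] A. Defazio, F. Bach, and S. Lacoste-Julien. SAGA: A fast incremental gradient method with support for non-strongly convex composite objectives. *NIPS*, 2014.

[19] L. Lessard, B. Recht, and A. Packard. Analysis and design of optimization algorithms via integral quadratic constraints. *SIAM Journal on Optimization*, 2016.

[20] D. Russo and J. Zou. Controlling bias in adaptive data analysis using information theory. *AISTATS*, 2016.

[21] T. S. Han. Nonnegative entropy measures of multivariate symmetric correlations. *Information and Control*, 1978.

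[22] F. Ascolani, H. Lavenant, and G. Zanella. Entropy contraction of the Gibbs sampler under log-concavity. arXiv:2410.00858.

## A Proofs of Theorem 1 and Corollary 1

We split $\mathcal E(\pi_k)-\mathcal E^*$ into an energy gain of order $\varepsilon$ and an entropy cost of order $\varepsilon^2$. Linearizing a constant-step recursion is standard [16], and Lemma 1 is a sector-bound argument of the kind used in [19]. The main step is the entropy bound in Lemma 4. Its change of measure is in the spirit of [20].

We write $X\lesssim Y$, or $X=O(Y)$, when $|X|\le C_r(L/\gamma)^cY$. Put $\|X\|_2=(\mathbb E|X|^2)^{1/2}$ and $\theta=1-\gamma\rho/2$. Since $\theta-(1-\rho)\ge\rho/2$,
$$\sum_{t<k}\theta^{k-1-t}(1-\rho)^t=\sum_{t<k}(1-\rho)^{k-1-t}\theta^t\le2\theta^k/\rho.\tag{5}$$
We repeatedly use the Donsker–Varadhan inequality (DV): $\mathbb E_Pg\le\mathrm{KL}(P\|Q)+\log\mathbb E_Qe^g$.

**Preliminaries.** The function $f+h$ is $\gamma$-strongly convex. Its minimizer $m^*$ satisfies $m^*=\nabla A(\lambda^*)$ with $\lambda^*=Jm^*$. Write
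$$q_w=q(\cdot|\lambda^*+w),\qquad a(w)=\nabla A(\lambda^*+w)-m^*.$$

By B1, the centred statistic is 1-subgaussian under every $q_w$, that is, $\mathbb Ee^{v^\top(T-\mathbb ET)}\le e^{|v|^2/2}$ for all $v$. Hence the third derivatives of each $A_i$ are bounded in terms of $r$, and
$$\|\nabla^2A(\lambda^*+w)-V\|_F\lesssim|w|,\qquad |a(w)-Vw|^2\lesssim\sum_i|w_i|^4.\tag{6}$$
B1 also gives
$$\mathrm{KL}(q_w\|q_{w'})\le\tfrac12|w-w'|^2,\qquad |a(w)-a(w')|^2\le(a(w)-a(w'))^\top(w-w').\tag{7}$$

Let $\phi=T-m^*$ and $W=\frac12\phi^\top J\phi$, so that $p\propto q^*e^W$ and $\mathbb E_{q^*}W=0$. The function $W$ is affine in each block. Replacing the blocks of $\phi$ one at a time by standard Gaussians therefore cannot decrease $\mathbb Ee^W$. Using $\operatorname{tr}J=0$, and $-x-\log(1-x)\le x^2/(2\gamma)$ for $x\le1-\gamma$, we get
$$\mathcal E(q^*)=\log\mathbb E_{q^*}e^W\le-\tfrac12\log\det(I-J)\le\sigma^2/(4\gamma).\tag{8}$$
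The same argument shows that $\mathbb E_pe^{\gamma W}<\infty$. By DV, $\mathcal E(\pi)$ and $\mathrm{KL}(\pi\|q^*)$ are therefore finite together, and then
$$\mathcal E(\pi)-\mathcal E(q^*)=\mathrm{KL}(\pi\|q^*)-\mathbb E_\pi W.\tag{9}$$
If $\pi$ factorizes and $\mathbb E_\pi\phi=v$, then DV shows that the right side is at least $\frac12v^\top(I-J)v\ge0$. Hence $\mathcal E(q^*)=\mathcal E^*$.

**Lemma 1. (Contraction)** *Let $P=2I-J$ and $|e|_P^2=e^\top Pe$. If $|d|^2\le d^\top Je$, then $|(1-\rho)e+\rho d|_P\le\theta|e|_P$. In particular, $B:=(1-\rho)I+\rho VJ$ satisfies $\|B^n\|\lesssim\theta^n$.*

*Proof.* The hypothesis gives $e^\top Pd\le2e^\top d-|d|^2=|e|^2-|d-e|^2$. Therefore
$$|e+\rho(d-e)|_P^2\le|e|_P^2-2\rho\,e^\top(I-J)e-2\rho|d-e|^2+\rho^2|d-e|_P^2.$$
We have $\rho\|P\|\le(2+L)/(1+L)\le2$ and $2(I-J)\succeq\gamma P$. So the right side is at most $(1-\gamma\rho)|e|_P^2\le\theta^2|e|_P^2$. For the last claim, take $d=VJe$ and use $I\preceq P\preceq3LI$. ∎

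Put $w_k=\lambda_k-\lambda^*$. Let $\xi_k^b=T(z_k^b)-\nabla A(\lambda_k)$, and let $\xi_k$ be the average of these vectors over $b=1,\dots,M$. Define
$$u_{k+1}=(1-\rho)u_k+\rho\big(a(w_k)+\xi_k\big),\qquad u_0=a(w_0).$$
Given all the samples $z_t^b$, the blocks of $\hat z$ are independent and $\phi(\hat z)$ has mean $u_k$. Thus
$$\mathbb E_{\pi_k}W=\tfrac12\mathbb E\,u_k^\top Ju_k.\tag{10}$$
By (2), we also have $w_k=Ju_k+g_k$, where $g_k=(1-\rho)^k(w_0-Ju_0)$.

We compare $u_k$ with a linear process driven by the same noise:
$$\tilde u_k=\rho\sum_{t<k}B^{k-1-t}\xi_t,\qquad\tilde w_k=J\tilde u_k,\qquad e_k=u_k-\tilde u_k.$$

**Lemma 2. (Linearization)** *For all $k$,*
$$\mathbb E|\tilde w_k|^2\lesssim\varepsilon\sigma^2,\qquad\sum_i\mathbb E|\tilde w_{k,i}|^4\lesssim\varepsilon^2\sigma^2,\qquad\|e_k\|_2+\|w_k-\tilde w_k\|_2\lesssim\varepsilon\sigma+\theta^k|w_0|.$$

*Proof.* Given the past, $\sqrt M\xi_t$ is centred and 1-subgaussian. Each coordinate of $\tilde w_{k,i}$ is therefore subgaussian with variance proxy at most
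$$\delta_i=\frac{\rho^2}M\sum_{n\ge0}\|(JB^n)_{i\cdot}\|_F^2.$$
Lemma 1 gives $\sum_i\delta_i\lesssim\varepsilon\sigma^2$ and $\max_i\delta_i\lesssim\varepsilon$. This proves the first two claims.

Next, $e_{k+1}=(1-\rho)e_k+\rho d_k+\rho s_k$, where
$$d_k=a(w_k)-a(w_k-Je_k),\qquad s_k=a(\tilde w_k+g_k)-V\tilde w_k.$$
By (7), $|d_k|^2\le d_k^\top Je_k$. Lemma 1 then gives $|e_{k+1}|_P\le\theta|e_k|_P+\rho|s_k|_P$. By (6), (7) and the fourth-moment bound,
$$\|s_k\|_2\lesssim\varepsilon\sigma+(1-\rho)^k|w_0|.$$
Iterating with (5) and $|e_0|\le|w_0|$ bounds $\|e_k\|_2$. Finally, $w_k-\tilde w_k=Je_k+g_k$. ∎

**Lemma 3. (The leading terms)** *We have $\mathbb E_{\pi_k}W=\varepsilon\Gamma_-+O(\eta_k)$ and $\mathbb E\,\mathcal E(q_{w_k})=\mathcal E^*+\varepsilon\Gamma_++O(\eta_k)$.*

*Proof.* We first reduce both quantities to quadratic forms in $\tilde u_k$. We have
$$u_k^\top Ju_k=\tilde u_k^\top J\tilde u_k+2e_k^\top\tilde w_k+e_k^\top Je_k.$$
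By Lemma 2, the last two terms have expectation $O(\eta_k)$.

For the iterate, (9) gives
$$\Psi(w):=\mathcal E(q_w)-\mathcal E^*=\int_0^1t\,w^\top\nabla^2A(\lambda^*+tw)\,w\,dt-\tfrac12a(w)^\top Ja(w).$$
Its gradient is $\nabla^2A(\lambda^*+w)(w-Ja(w))$, which has norm at most $2L|w|$. Applying (6) blockwise gives
$$\big|\Psi(w)-\tfrac12w^\top(V-VJV)w\big|\lesssim|w|\Big(\sum_i|w_i|^4\Big)^{1/2}.$$
Use the gradient bound to replace $w_k$ by $\tilde w_k$, and then apply this estimate at $\tilde w_k$. By Lemma 2, both errors have expectation $O(\eta_k)$.

It remains to compute $\frac12\mathbb E\,\tilde u_k^\top G\tilde u_k$ for $G=J$ and for $G=J(V-VJV)J$. In both cases $\|G\|_F\lesssim\sigma$. Since martingale differences are orthogonal,
$$\mathbb E\,\tilde u_k^\top G\tilde u_k=\frac{\rho^2}M\sum_{n<k}\operatorname{tr}\Big((B^n)^\top GB^n\;\mathbb E\nabla^2A(\lambda_{k-1-n})\Big).$$
By (6) and Lemma 2, replacing each Hessian by $V$ changes this by
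$$O\Big(\frac{\rho^2}M\sum_{n<k}\theta^{2n}\sigma\big(\sqrt\varepsilon\,\sigma+\theta^{k-1-n}|w_0|\big)\Big)=O(\eta_k).$$

Now $BV^{1/2}=V^{1/2}((1-\rho)I+\rho\tilde J)$, and $\sum_lx_l=\operatorname{tr}(JV)=0$. For the two choices of $G$, the $n$th trace therefore becomes
$$\sum_lx_l\big(b_l^{2n}-(1-\rho)^{2n}\big)\qquad\text{and}\qquad\sum_lx_l^2(1-x_l)\,b_l^{2n}.$$
Both are $O(\sigma^2\theta^n)$. For the first, this follows from $|b_l^{2n}-(1-\rho)^{2n}|\le2n\rho|x_l|(1-\gamma\rho)^{2n-1}$. Extending the sum to all $n\ge0$ thus costs $O(\varepsilon\sigma^2\theta^k)$.

Summing the geometric series with $1-b_l^2=\rho(1-x_l)(1+b_l)$ gives $2\varepsilon\Gamma_-$ and $2\varepsilon\Gamma_+$ respectively. Together with (10), this proves the lemma. ∎

Convexity alone bounds $\mathrm{KL}(\pi_k\|q^*)$ by a term of order $\varepsilon$, which would cancel the gain. To do better, we use the fact that the retained samples reveal little about the noise that produced them.

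**Lemma 4. (The entropy cost is of second order)** $\ \mathrm{KL}(\pi_k\|q^*)\lesssim\varepsilon^2\sigma^2+\theta^k|w_0|^2$.

*Proof. Step 1: one block.* Let $w$ and $v$ be random vectors in $\mathbb R^r$, and let $q_{i,w}$ denote the $i$th factor with parameter $\lambda_i^*+w$. We claim that
$$\mathrm{KL}(\mathbb Eq_{i,w}\|q_i^*)\lesssim|\mathbb Ev|^2+\mathbb E|w-v|^2+\mathbb E|v|^4.\tag{11}$$
Let $v'=v\mathbf 1\{|v|\le1\}$, so that $|v-v'|\le|v|^2$. Put $R=\mathbb Eq_{i,w}$ and $R'=\mathbb Eq_{i,v'}$. Applying DV to $\log(dR'/dq_i^*)$ gives
$$\mathrm{KL}(R\|q_i^*)\le2\,\mathrm{KL}(R\|R')+\chi^2(R'\|q_i^*).$$
By joint convexity and (7), the first term is at most $\mathbb E|w-v'|^2$.

For the second term, $dq_{i,v'}/dq_i^*=e^{v'^\top\phi_i-\ell}$ with $0\le\ell\le|v'|^2/2$. This differs from $1+v'^\top\phi_i$ by at most $2|v'|^2e^{2|\phi_i|}$. Subgaussianity then gives
$$\chi^2(R'\|q_i^*)^{1/2}\lesssim|\mathbb Ev'|+\mathbb E|v'|^2,$$
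and (11) follows.

*Step 2: the chain rule.* Let $t_i$ be the last iteration at which $\hat z_i$ was overwritten. These times are independent of each other and of the run, with $\mathbb P(t_i=t)=\rho(1-\rho)^{k-1-t}$. By convexity we may fix them, bound the divergence, and average at the end.

Blocks that were never overwritten are independent of everything else. On average they contribute at most $(1-\rho)^k|w_0|^2/2$. From now on, sums over $i$ run over the other blocks.

Order these blocks by $t_i$, breaking ties by index. Let $\mathcal G_i$ be generated by the retained samples that precede $\hat z_i$. Abbreviate $w_{(i)}=w_{t_i,i}$ and $v_i=\tilde w_{t_i,i}$. The law of $\hat z_i$ given $\mathcal G_i$ is $\mathbb E[q_{i,w_{(i)}}|\mathcal G_i]$. By the chain rule and (11), the divergence of these blocks is
$$\lesssim\sum_i\mathbb E\big|\mathbb E[v_i|\mathcal G_i]\big|^2+\sum_i\mathbb E|w_{(i)}-v_i|^2+\sum_i\mathbb E|v_i|^4.\tag{12}$$
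Averaging over the times turns any sum $\sum_iF_i(t_i)$ into $\sum_{t<k}\rho(1-\rho)^{k-1-t}\sum_{i=1}^DF_i(t)$. By Lemma 2 and (5), the last two sums in (12) satisfy the claimed bound.

For the first sum, write
$$v_i=\varepsilon\sum_{t<t_i}\sum_{j,b}(JB^{t_i-1-t})_{ij}\,\xi_{t,j}^b=v_i^{\rm ret}+v_i^{\rm rest}.$$
Here $v_i^{\rm ret}$ collects the terms with $(t,b)=(t_j,1)$, which come from retained samples.

*Step 3: the retained noise.* By orthogonality,
$$\mathbb E|v_i^{\rm ret}|^2\le\varepsilon^2\sum_{j:\,t_j<t_i}\|(JB^{t_i-1-t_j})_{ij}\|_F^2.$$
For $j\neq i$, each value of $t_j$ has probability at most $\rho$ given $t_i$. After averaging over the times, the sum over $i$ is therefore at most $\varepsilon^2\rho\sum_n\|JB^n\|_F^2\lesssim\varepsilon^2\sigma^2$.

*Step 4: the remaining noise.* Let $\psi_i=\mathbb E[v_i^{\rm rest}|\mathcal G_i]$. The vector $\psi$ is a function of the retained samples, and $\mathbb E\,\psi^\top v^{\rm rest}=\mathbb E|\psi|^2$.

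Let $\psi^{(i)}$ equal $\psi_i$ in block $i$ and zero elsewhere. In $\psi^\top v^{\rm rest}$, each non-retained $\xi_{t,j}^b$ has coefficient $\varepsilon c_{t,j}$, where
$$c_t=\sum_{i:\,t_i>t}(B^\top)^{t_i-1-t}J\psi^{(i)}.$$

We bound $\sum_t|c_t|^2$ by Parseval's identity. Define $c_t$ by this formula for all $t\in\mathbb Z$. For complex $\zeta$ with $|\zeta|=1$,
$$\sum_tc_t\zeta^{-t}=N_\zeta J\sum_i\zeta^{1-t_i}\psi^{(i)},\qquad N_\zeta:=(I-\zeta B^\top)^{-1}.$$
The last sum has norm $|\psi|$. Lemma 1 gives $\|N_\zeta\|\lesssim1/\rho$. The identity $(1-\zeta)N_\zeta=I-\zeta(I-B^\top)N_\zeta$, together with $\|I-B\|\le2\rho L$, then gives $\|N_\zeta\|\lesssim1/|1-\zeta|$. Integrating the square of the smaller bound over the circle yields $\sum_t|c_t|^2\lesssim|\psi|^2/\rho$. So the squared coefficients sum to at most
$$M\varepsilon^2\sum_t|c_t|^2\le\delta|\psi|^2$$
for a deterministic $\delta\lesssim\varepsilon$.

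Let $\mathbb P$ be the law of the run. Let $\mathbb Q$ be the law of a modified run in which each retained sample is drawn in advance, independently, from $q_i^*$. All other samples are drawn from the current $q(\cdot|\lambda_t)$, as before. By (7),
$$\mathrm{KL}(\mathbb P\|\mathbb Q)=\sum_i\mathbb E\,\mathrm{KL}(q_{i,w_{(i)}}\|q_i^*)\le\frac12\sum_i\mathbb E|w_{(i)}|^2.$$

Under $\mathbb Q$, condition on the retained samples. Then $\psi$ is fixed. Given the past, the non-retained $\xi_{t,j}^b$ at each time are still independent, centred and 1-subgaussian. Hence
$$\mathbb E_{\mathbb Q}\exp\Big(\frac{\psi^\top v^{\rm rest}}{\delta}-\frac{|\psi|^2}{2\delta}\Big)\le1.$$
DV now gives $\mathbb E|\psi|^2/(2\delta)\le\mathrm{KL}(\mathbb P\|\mathbb Q)$, so that $\mathbb E|\psi|^2\le\delta\sum_i\mathbb E|w_{(i)}|^2$. By Lemma 2 and (5), the average of this bound over the times is $\lesssim\varepsilon(\varepsilon\sigma^2+\theta^k|w_0|^2)$. Together with Step 3, this bounds the first sum in (12). ∎

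**Proof of Theorem 1.** The first estimate is part of Lemma 3. The second follows by inserting Lemmas 3 and 4 into (9). ∎

**Proof of Corollary 1.** By (3), $\varepsilon\Gamma_-\ge\varepsilon\omega\sigma^2/(12L)$. The step-size condition makes $K\varepsilon^{3/2}\sigma^2$ at most half of this lower bound. The second claim follows because $\sigma^2\ge4\gamma\mathcal E^*$ by (8). ∎

## B Proof of Theorem 2

We use Han's inequality [21] in the following form. Let $Y^1,\dots,Y^S$ be exchangeable, let $R$ be a probability measure, and let $H_s=\mathrm{KL}(\mathrm{law}(Y^1,\dots,Y^s)\|R^{\otimes s})$. Then
$$H_s/s\ \text{ is non-decreasing in }s.\tag{13}$$
Indeed, the increments $\mathbb E\,\mathrm{KL}(\mathrm{law}(Y^s|Y^{<s})\|R)$ are non-decreasing, by exchangeability and convexity.

**The pool distribution.** View the pool as a $D\times S$ array $X$, and let $p^{\otimes S}$ be the law with independent columns drawn from $p$. Let $\mathfrak G$ be the group that permutes each row separately. For $\mathbf a\in\{1,\dots,S\}^D$, write $X^{\mathbf a}=(X_1^{a_1},\dots,X_D^{a_D})$. Define
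$$P_S(X)=\frac1{c_S}\exp\big(S\operatorname{avg}_{\mathbf a}\log p(X^{\mathbf a})\big),\qquad\mathcal E_S=-\frac1S\log c_S,$$
where $c_S$ is the normalizing constant. The exponential is the geometric mean of $p^{\otimes S}(gX)$ over $g\in\mathfrak G$. So $0<c_S\le1$ by the AM–GM inequality.

Under $P_S$, given the other rows, the entries of row $i$ are independent with density (4). In particular, (4) is normalizable almost everywhere. An iteration of the algorithm is therefore a Gibbs update for $P_S$.

Let $\nu$ be a $\mathfrak G$-invariant law with a density. The integral $\mathbb E_\nu\log[\nu(X)/p^{\otimes S}(gX)]$ is the same for every $g$, and its negative part is finite. Averaging over $g$ gives the following identity in $[0,\infty]$:
$$\Phi(\nu):=\frac1S\mathrm{KL}(\nu\|p^{\otimes S})=\mathcal E_S+\frac1S\mathrm{KL}(\nu\|P_S).\tag{14}$$

**Part 1.** The law $\nu_k$ of the pool is always $\mathfrak G$-invariant. Set $\Phi_k=\Phi(\nu_k)$, so that $\Phi_0=\mathcal E(q_0)$.

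- A Gibbs update cannot increase $\Phi$, by (14) and the data-processing inequality.
- Dropping columns cannot increase $\Phi$, by (13) with $R=p$.
- By invariance, $\pi_k$ is the law of the first column. So (13) gives $\mathcal E(\pi_k)\le\Phi_k$.

**Part 2.** The pool size is eventually $S$. The transition operator $\mathsf K$ is then an average of conditional expectations, which are orthogonal projections in $L^2(P_S)$. Its powers therefore converge strongly to the projection onto their common fixed space.

A function in that space does not depend on any single entry of the array. It is constant, because $P_S$ is equivalent to a product measure. Thus every bounded initial density converges to 1 in $L^2$, and hence in KL.

For a general density $F$ with finite entropy, split $F$ over $\{F\le n\}$ and $\{F>n\}$. Let $\tau_n$ be the mass of the second part. Convexity and data processing give
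$$\limsup_k\mathrm{KL}\big((\mathsf K^kF)P_S\,\|\,P_S\big)\le\int_{F>n}F\log F\,dP_S-\tau_n\log\tau_n.$$
The right side tends to zero as $n\to\infty$. Hence $\Phi_k\to\mathcal E_S$.

A mean-field minimizer $q^*$ exists, because sublevel sets of $\mathcal E$ are weakly compact and the product measures form a weakly closed set. The law $q^{*\otimes S}$ is $\mathfrak G$-invariant, so (14) gives
$$\mathcal E^*=\mathcal E_S+\tfrac1S\mathrm{KL}(q^{*\otimes S}\|P_S)\ge\mathcal E_S.$$

Suppose equality holds. Then $P_S=q^{*\otimes S}$, so $\ell=\log(p/q^*)$ lies in $L^1(q^*)$ and $\operatorname{avg}_{\mathbf a}\ell(X^{\mathbf a})$ is almost surely constant. Write the Hoeffding decomposition of $\ell$ under $q^*$ as $\sum_{U\subseteq\{1,\dots,D\}}\ell_U$. Conditioning on the first column shows that $\sum_US^{-|U|}\ell_U$ is constant. By uniqueness of the decomposition, $\ell_U=0$ for all $U\neq\emptyset$. Hence $p=q^*$.

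**Part 3.** We use the following theorem of Ascolani, Lavenant and Zanella [22]. If $P$ is a density on $D$ Euclidean blocks with $sI\preceq-\nabla^2\log P\preceq\kappa sI$, then every $\nu$ of finite divergence satisfies
$$\sum_i\mathbb E_\nu\,\mathrm{KL}\big(\nu(X_i|X_{-i})\,\|\,P(X_i|X_{-i})\big)\ge\frac1\kappa\mathrm{KL}(\nu\|P).$$
For any array $v$ we have $S\operatorname{avg}_{\mathbf a}|v^{\mathbf a}|^2=|v|^2$. So $P_S$ inherits the Hessian bounds of $p$, and the theorem applies with rows as blocks.

Given the other rows, row $i$ is exchangeable under $\nu_k$ and i.i.d. under $P_S$. By the chain rule and (13), resampling $M$ of its entries removes at least the fraction $M/S=\rho$ of its conditional divergence. Averaging over the random choices and using convexity gives
$$\mathrm{KL}(\nu_{k+1}\|P_S)\le\Big(1-\frac\rho{\kappa D}\Big)\mathrm{KL}(\nu_k\|P_S).$$
The claim follows from (14), part 1 and $\mathcal E_S\ge0$.

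**Part 4.** Define $q^*$, $m^*$, $V$, $q_w$ and $a(w)$ at the given stationary point. The bounds (6) and (7) use only B1, and the constants in (6) depend only on $r$.

Let $Q=q^{*\otimes S}$ and $u=\hat m-m^*$. Then $P_S\propto Q\,e^{Su^\top Ju/2}$ and $\mathbb E_Qu^\top Ju=0$. By (14),
$$S\big(\mathcal E(q^*)-\mathcal E_S\big)=\log\mathbb E_Qe^{Su^\top Ju/2}.$$

Averaging over a uniformly random set of blocks shows that some set $U$ has $\|\tilde J_{U^cU}\|_F^2\ge\|\tilde J\|_F^2/4$. Put $t=1/(2+L)$. We apply DV with the following test law.

- Draw the rows in $U$ from $Q$.
- Set $w=tJ_{U^cU}u_U$ on $U^c$, and $w=0$ on $U$.
- Draw the entries of each row $j\notin U$ independently from $q_{j,w_j}$.

This gives
$$\mathcal E(q^*)-\mathcal E_S\ge\mathbb E\Big[\tfrac1t\,a(w)^\top w+\tfrac12a(w)^\top Ja(w)-\mathrm{KL}(q_w\|q^*)\Big]\ge\frac1{2t}\,\mathbb E\,a(w)^\top w.$$
The second inequality uses $|a(w)|^2\le a(w)^\top w$, and the fact that $a(w)^\top w$ is the symmetrized KL divergence between $q_w$ and $q^*$.

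Applying (6) blockwise gives $a(w)^\top w\ge w^\top Vw-C_r\sum_j|w_j|^3$. By the choice of $U$,
$$\mathbb E\,w^\top Vw\ge t^2\|\tilde J\|_F^2/(4S).$$
Finally, $\sqrt S\,u_U$ is 1-subgaussian and $t\|J_{j\cdot}\|_F\le\sqrt r$. Hence
$$\sum_j\mathbb E|w_j|^3\le C_rt^2\sigma^2S^{-3/2}.$$
Substituting these two bounds proves part 4. ∎
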